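# A short proof of the limit theorem for estimators tuned by cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dæhlen, Hjort and Hobæk Haff (2026) showed that a smooth Z-estimator tuned by leave-one-out cross-validation is asymptotically normal, and asymptotically equivalent to the same estimator tuned by the training error. We give a short, self-contained proof. Every leave-one-out fit solves the full-sample estimating equation up to an error $o_p(n^{-1/2})$, so a single linearisation at the population value handles all the fits and both criteria together. The proof uses no Donsker theorem or fixed point theorem, and inverts no random matrix. Second moments near the limit suffice. We also derive the explicit influence function, the limits under truncation, consistency of the variance estimators, and the trace formula for the gap between the two criteria.

## 1 Introduction

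Consider a family of estimators $\hat\theta(\lambda)$, computed from observations $Z_1,\ldots,Z_n$ and indexed by a tuning parameter $\lambda$, such as the weight of a ridge penalty. The reported estimate is usually $\hat\theta(\hat\lambda)$, where $\hat\lambda$ minimises an estimated risk, and the randomness of $\hat\lambda$ can contribute to the limiting variance.

Dæhlen, Hjort and Hobæk Haff (2026), referred to below as DHH, determine this contribution. Their main result, Theorem 5, says that tuning by the cross-validated risk CV and tuning by the training error TE give asymptotically equivalent estimators. It also says that their expansions, limit laws and variance estimators for TE remain valid for CV.

Their proof has four ingredients:

1. a uniform consistency lemma, based on the inverse function theorem and Brouwer's theorem;
2. Theorem 5.21 of van der Vaart (2000), which rests on a Donsker theorem;
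3. a stability bound of order $1/n$ for each leave-one-out fit and its derivative, obtained by inverting empirical Jacobians over the whole parameter set;
4. a Taylor expansion of $\mathrm{CV}'-\mathrm{TE}'$, controlled by fourth moments.

All four can be avoided. The largest of $n$ identically distributed square-integrable variables is $o_p(\sqrt n)$. Deleting any one observation therefore changes an averaged estimating equation by $o_p(n^{-1/2})$, and the $n+1$ fits are approximate roots of *the same* equation. We linearise that equation once, at a non-random point. Subtracting two instances of the linearisation shows that the fits agree to the required order, and the same linearisation then gives their common limit.

Section 2 contains this proof, followed by the explicit formulas, the truncated estimator and the variance estimators. Section 3 gives a short proof of the trace formula in Theorem 6 of DHH, and Section 4 concludes.

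### 1.1 Related work

The conclusions proved here are due to DHH, and so is the stacked estimating function $\eta$ in which they are expressed.

The individual devices are classical. Lemma 1 is a Lipschitz variant of Lemma 3 of Huber (1967), and we use his method of applying Chebyshev's inequality on a geometric grid. Absorbing a remainder proportional to the estimation error is familiar from that paper and from Pakes and Pollard (1989). The bound on a sample maximum is used, for example, by Owen (1990). Our consistency step is the usual compactness argument; compare van der Vaart (2000, Th. 5.9).

Treating deletion as a small perturbation of an estimating equation is standard in jackknife theory. See Reeds (1978), and especially Giordano et al. (2019), who measure the perturbation by the largest summand divided by $n$. Wilson, Kasy and Mackey (2020) compare the estimators selected by exact and approximate cross-validation under curvature conditions. These last two papers approximate how far a fit moves when an observation is deleted. Our simplification comes from the fact that the limit theorem needs no such approximation.

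The trace formula of Section 3 originates with Stone (1977). A version with different fitting and assessment losses appears in Commenges et al. (2012).

### 1.2 Notation and definitions

Let $Z,Z_1,Z_2,\ldots$ be i.i.d., and write $P_nf(x)=n^{-1}\sum_{i=1}^n f(Z_i,x)$ and $Pf(x)=\mathrm E f(Z,x)$. Matrices are identified with their stacked columns, and norms are Euclidean. We call $f$ *dominated* on a set if the supremum of $\|f(Z,\cdot)\|$ over that set is integrable. For random $\rho_n>0$, the notation $X_n=o_p(\rho_n)$ means that $X_n/\rho_n\to0$ in probability. We discard events of vanishing probability without comment.

The estimating function $\varphi(z,\theta,\lambda)\in\mathbb R^p$ and the loss $\psi(z,\theta)\in\mathbb R$ are continuously differentiable in $\theta\in\mathbb R^p$ and $\lambda\in\mathbb R^q$, and the risk $P\psi$ is finite. For $\lambda\in\Lambda$, the fit $\hat\theta(\lambda)$ solves $\sum_j\varphi(Z_j,\theta,\lambda)=0$. The fit $\hat\theta_{(-i)}(\lambda)$ solves the same equation with the $i$-th term removed. As in DHH, the fits are differentiable in $\lambda$. The two criteria are
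$$
\mathrm{TE}(\lambda)=P_n\psi(\hat\theta(\lambda)),\qquad
\mathrm{CV}(\lambda)=\frac1n\sum_{i=1}^n\psi(Z_i,\hat\theta_{(-i)}(\lambda)).
$$

For $\alpha=(\theta,\lambda,D)$ with $D\in\mathbb R^{p\times q}$, define
$$
\eta_1=\varphi,\qquad \eta_2=D^T\nabla_\theta\psi,\qquad \eta_3=(\partial_\theta\varphi)D+\partial_\lambda\varphi .
$$
Put $\eta=(\eta_1,\eta_2,\eta_3)$, $\xi=(\eta_1,\eta_3)$ and $\Psi=P\eta$. Let $\hat\alpha(\lambda)=(\hat\theta(\lambda),\lambda,\hat\theta'(\lambda))$, define $\hat\alpha_{(-i)}(\lambda)$ likewise, and set $\hat\alpha_{(-0)}=\hat\alpha$. The fitting equations and their derivatives in $\lambda$ say that
$$
P_n\xi(\hat\alpha(\lambda))=0,\qquad
P_n\xi(\hat\alpha_{(-i)}(\lambda))=\frac1n\,\xi(Z_i,\hat\alpha_{(-i)}(\lambda))\quad(1\le i\le n). \tag{1}
$$
By the chain rule, the gradients of the criteria are
$$
\mathrm{TE}'(\lambda)=P_n\eta_2(\hat\alpha(\lambda)),\qquad
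\mathrm{CV}'(\lambda)=\frac1n\sum_{i=1}^n\eta_2(Z_i,\hat\alpha_{(-i)}(\lambda)). \tag{2}
$$

We use two standard facts.

**(F1)** If $m\ge0$ and $\mathrm E\,m(Z)^r<\infty$, then $\max_{i\le n}m(Z_i)=o_p(n^{1/r})$. Indeed, the probability that the maximum exceeds $\epsilon n^{1/r}$ is at most $\epsilon^{-r}\mathrm E[m(Z)^r;\,m(Z)>\epsilon n^{1/r}]$, which tends to zero.

**(F2)** If $f(z,\cdot)$ is continuous and dominated on a compact set $S$, then $\sup_S\|P_nf-Pf\|=o_p(1)$. This is the uniform law of large numbers (Jennrich, 1969). Consequently, for any $\delta_n=o_p(1)$,
$$
\frac1n\sum_{i=1}^n f(Z_i,x_i)=Pf(x)+o_p(1),
$$
uniformly over $x,x_1,\ldots,x_n\in S$ with $\max_i\|x_i-x\|\le\delta_n$. To see this, let $\omega_\delta(z)$ be the modulus of continuity of $f(z,\cdot)$ on $S$. When $\delta_n\le\delta$, the left side is within $P_n\omega_\delta$ of $P_nf(x)$, and $P\omega_\delta\to0$ as $\delta\to0$ by dominated convergence.

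## 2 Tuning by training error or cross-validation

We work under the following conditions.

**(A)** A compact set $\mathcal A\subset\mathbb R^p\times\Lambda\times\mathbb R^{p\times q}$ contains $\hat\alpha_{(-i)}(\lambda)$ for all $0\le i\le n$ and $\lambda\in\Lambda$, and $\eta$ is dominated on $\mathcal A$.

**(B)** For each $\lambda\in\Lambda$, the function $P\xi$ has exactly one zero $\alpha(\lambda)=(\theta(\lambda),\lambda,D(\lambda))$ in $\mathcal A$ with middle component $\lambda$. The function $\Psi$ has exactly one zero $\alpha_0=(\theta_0,\lambda_0,D_0)$ in $\mathcal A$.

**(C)** On a closed ball around $\alpha_0$, the function $\Psi$ is continuously differentiable and
$$
\|\eta(z,\alpha)\|\le m(z),\qquad \|\eta(z,\alpha)-\eta(z,\tilde\alpha)\|\le m(z)\|\alpha-\tilde\alpha\|,
$$
where $Pm^2<\infty$. The matrices $\Psi'(\alpha_0)$ and $J=-\partial_\theta P\varphi(\theta_0,\lambda_0)$ are non-singular.

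*Remark.* These conditions follow from those of Theorem 5 of DHH. The compact parameter sets and the bounds on $\xi$ and $\nabla\psi$ in their Lemmas 1 and 2 give (A). The uniqueness assumptions of their Theorem 1 and Lemma S1.1 give (B). Since bounded partial derivatives on a cube imply a Lipschitz bound, (C) follows from the local assumptions of their Theorem 1, with their condition (C2) supplying the invertibility of $J$.

Condition (C) dominates the first derivatives of $\varphi$ near $(\theta_0,\lambda_0)$. It also dominates $\nabla\psi$, because $\eta_2$ is linear in $D$. Hence $P\varphi$ and $P\psi$ may be differentiated there under the expectation.

The only preparation we need is the linearisation.

**Lemma 1.** *Under* (C), *if $\rho_n$ is random and $n^{-1/2}\le\rho_n=o_p(1)$, then*
$$
\sup_{\|h\|\le\rho_n}\|P_n\eta(\alpha_0+h)-P_n\eta(\alpha_0)-\Psi'(\alpha_0)h\|=o_p(\rho_n).
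$$

*Proof.* Since $\Psi$ is differentiable, it suffices to prove the same bound for
$$
G_n(h)=(P_n-P)\eta(\alpha_0+h)-(P_n-P)\eta(\alpha_0).
$$
Let $\delta$ be the radius of the ball in (C). For $\|h\|\le\delta$ we have $\mathrm E\|G_n(h)\|^2\le\|h\|^2Pm^2/n$, and $G_n$ is Lipschitz there with constant $L_n=P_nm+Pm=O_p(1)$.

Fix $\epsilon>0$ and a finite $\epsilon$-net in the unit ball. Consider the $O(\log n)$ pairs $(r,u)$ with $u$ in the net and $r=2^kn^{-1/2}\le\delta$, $k=0,1,\ldots$ By Chebyshev's inequality, each event $\|G_n(ru)\|>\epsilon r$ has probability at most $Pm^2/(n\epsilon^2)$. So, with probability tending to one, none of these events occurs and $2\rho_n\le\delta$.

In that case choose one of the radii $r$ in $[\rho_n,2\rho_n]$. Every $h$ with $\|h\|\le\rho_n$ is within $\epsilon r$ of some $ru$, and so $\|G_n(h)\|\le2\epsilon(1+L_n)\rho_n$. As $\epsilon$ is arbitrary, the lemma follows. ∎

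We can now prove the main theorem, for both criteria at once.

**Theorem 1.** *Assume* (A)–(C). *Let $\hat\lambda\in\Lambda$ satisfy either $\mathrm{TE}'(\hat\lambda)=o_p(n^{-1/2})$ or $\mathrm{CV}'(\hat\lambda)=o_p(n^{-1/2})$. Then*
$$
\hat\alpha(\hat\lambda)=\alpha_0-\Psi'(\alpha_0)^{-1}P_n\eta(\alpha_0)+o_p(n^{-1/2}). \tag{3}
$$
*Hence $\sqrt n\{\hat\alpha(\hat\lambda)-\alpha_0\}$ converges in law to $\mathrm N(0,V_\alpha)$, where*
$$
V_\alpha=\Psi'(\alpha_0)^{-1}K\,\Psi'(\alpha_0)^{-T},\qquad K=\operatorname{Var}\eta(Z,\alpha_0).
$$
*If $\hat\lambda_{\mathrm{TE}}$ and $\hat\lambda_{\mathrm{CV}}$ are choices of the two kinds, then $\sqrt n\{\hat\theta(\hat\lambda_{\mathrm{CV}})-\hat\theta(\hat\lambda_{\mathrm{TE}})\}=o_p(1)$.*

*Remark.* The theorem applies in particular to interior minimisers of TE and CV. DHH likewise work with the first-order condition and handle the boundary by truncation, which we treat in Section 2.1.

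*Proof.* We first show consistency. By (1), (F1) with $r=1$ and (F2), we have $P\xi(\hat\alpha_{(-i)}(\lambda))=o_p(1)$ uniformly in $i$ and $\lambda$. The curve $\alpha(\lambda)$ is continuous, because its graph is compact. The continuous function $\|P\xi\|$ is therefore bounded away from zero on each compact set $\{\alpha=(\theta,\lambda,D)\in\mathcal A:\|\alpha-\alpha(\lambda)\|\ge\epsilon\}$. It follows that
$$
\max_{0\le i\le n}\ \sup_{\lambda\in\Lambda}\|\hat\alpha_{(-i)}(\lambda)-\alpha(\lambda)\|=o_p(1). \tag{4}
$$
By (2) and (F2), we then have, uniformly in $\lambda$,
$$
\mathrm{TE}'(\lambda)=P\eta_2(\alpha(\lambda))+o_p(1),\qquad
\mathrm{CV}'(\lambda)=P\eta_2(\alpha(\lambda))+o_p(1). \tag{5}
$$
Thus $\Psi(\alpha(\hat\lambda))=o_p(1)$ for either choice of $\hat\lambda$. Since $\alpha_0$ is the only zero of the continuous function $\Psi$ on the compact set $\mathcal A$, we get $\alpha(\hat\lambda)\to\alpha_0$ in probability.

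Now put $x_i=\hat\alpha_{(-i)}(\hat\lambda)$ and
$$
\rho_n=n^{-1/2}+\max_{0\le i\le n}\|x_i-\alpha_0\|.
$$
By (4) and the convergence just shown, $\rho_n=o_p(1)$. Lemma 1 gives, uniformly in $0\le i\le n$,
$$
P_n\eta(x_i)=P_n\eta(\alpha_0)+\Psi'(\alpha_0)(x_i-\alpha_0)+o_p(\rho_n). \tag{6}
$$

By (1) and (F1) with $r=2$, the $\xi$-rows on the left of (6) are bounded by $\max_jm(Z_j)/n=o_p(\rho_n)$. Subtract these rows for $x_0$ from those for $x_i$. The two points have the same $\lambda$-component, so only the Jacobian of $P\xi$ with respect to $(\theta,D)$ enters. This fixed matrix is block triangular with every diagonal block equal to $-J$, and is therefore invertible. Hence
$$
\Delta_n:=\max_i\|x_i-x_0\|=o_p(\rho_n).
$$

By (2) and (C), $\|\mathrm{CV}'(\hat\lambda)-\mathrm{TE}'(\hat\lambda)\|\le\Delta_nP_nm=o_p(\rho_n)$. For either choice of $\hat\lambda$, the remaining rows $P_n\eta_2(x_0)=\mathrm{TE}'(\hat\lambda)$ are thus $o_p(\rho_n)$ as well. Equation (6) with $i=0$ now reads
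$$
x_0-\alpha_0=-\Psi'(\alpha_0)^{-1}P_n\eta(\alpha_0)+o_p(\rho_n). \tag{7}
$$
Since $\Psi(\alpha_0)=0$, we have $P_n\eta(\alpha_0)=O_p(n^{-1/2})$. Therefore
$$
\rho_n\le n^{-1/2}+\|x_0-\alpha_0\|+\Delta_n=O_p(n^{-1/2})+o_p(\rho_n).
$$
This forces $\rho_n=O_p(n^{-1/2})$, and (7) becomes (3). Normality follows from the central limit theorem. Equivalence holds because the leading term in (3) is the same for both criteria. ∎

If $\psi$ is dominated on $\mathcal A$, then (4) and (F2) also show that TE and CV converge uniformly to the continuous function $R(\lambda)=P\psi(\theta(\lambda))$. When $\lambda_0$ is interior to $\Lambda$ and is the only minimiser of $R$, the minimisers of both criteria are therefore automatically interior with probability tending to one.

The rest of Theorem 5 of DHH consists of consequences of (3). We begin with the explicit form of its first two components. Let
$$
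b=\nabla P\psi(\theta_0),\qquad H_1=\nabla^2R(\lambda_0),\qquad H_2=\nabla^2P\psi(\theta_0).
$$
DHH call these Hessians $Z_1$ and $Z_2$. Let $W^j$ be the $\theta$-Jacobian at $\alpha_0$ of the $j$-th column of $P\eta_3$. Let $W$ be the $q\times p$ matrix with rows $b^TJ^{-1}W^j$, and let $M=I_q\otimes(b^TJ^{-1})$. Write $\bar\eta_k=P_n\eta_k(\alpha_0)$.

**Corollary 1.** *In the setting of Theorem 1, $H_1$ is non-singular and*
$$
\hat\lambda=\lambda_0+t_n+o_p(n^{-1/2}),\qquad
\hat\theta(\hat\lambda)=\theta_0+u_n+D_0t_n+o_p(n^{-1/2}), \tag{8}
$$
*where*
$$
u_n=J^{-1}\bar\eta_1,\qquad t_n=-H_1^{-1}\{(D_0^TH_2+W)u_n+\bar\eta_2+M\bar\eta_3\}.
$$
*Thus $\sqrt n\{\hat\theta(\hat\lambda)-\theta_0\}$ converges in law to $\mathrm N(0,AKA^T)$, with*
$$
A=\bigl(J^{-1}-D_0H_1^{-1}(D_0^TH_2+W)J^{-1},\ \ -D_0H_1^{-1},\ \ -D_0H_1^{-1}M\bigr).
$$

*Remark.* Since $\bar\eta_2=D_0^TP_n\nabla\psi(\theta_0)$, this is the expansion in Corollary 1 of DHH. They place the factor $D_0^T$ in the middle coefficient. We keep it in $\eta_2$, so that it is counted once in $AKA^T$.

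*Proof.* The implicit function theorem, applied to $P\xi=0$, gives $\alpha(\lambda)$ as a continuously differentiable curve on a neighbourhood of $\lambda_0$. Differentiating $P\eta_1=0$ along this curve and comparing with $P\eta_3=0$ shows that $D(\lambda)=\theta'(\lambda)$. Hence $\Psi(\alpha(\lambda))=(0,\nabla R(\lambda),0)$, and
$$
\Psi'(\alpha_0)\,\alpha'(\lambda_0)t=(0,H_1t,0)\qquad\text{for all }t\in\mathbb R^q.
$$
The middle component of $\alpha'(\lambda_0)t$ is $t$, and $\Psi'(\alpha_0)$ is non-singular. So $H_1$ is non-singular.

Write the solution of $\Psi'(\alpha_0)h=-P_n\eta(\alpha_0)$ as $h=\alpha'(\lambda_0)t+(u,0,U)$. With $j$ indexing columns, the three blocks of this equation are
$$
Ju=\bar\eta_1,\qquad H_1t+D_0^TH_2u+U^Tb=-\bar\eta_2,\qquad JU_j=W^ju+\bar\eta_{3,j}.
$$
The first gives $u=u_n$, and the third gives $U^Tb=Wu_n+M\bar\eta_3$. The second then gives $t=t_n$. The $\theta$-component of $h$ is $u+D_0t$. ∎

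### 2.1 Truncation to an interval

Let $q=1$ and $[0,1]\subset\Lambda$, and put $\tau(\lambda)=\min\{\max(\lambda,0),1\}$. The truncated estimator of DHH is $\hat\theta(\tau(\hat\lambda))$.

We need the usual expansion at a fixed $\lambda$. Suppose that $J(\lambda)=-\partial_\theta P\varphi(\theta(\lambda),\lambda)$ is non-singular and that $\|\varphi\|^2$ and $\partial_\theta\varphi$ are dominated near $\theta(\lambda)$. This holds at $\lambda_0$ by (C), and DHH assume it throughout $\Lambda$. Integrate $P_n\partial_\theta\varphi$ along the segment from $\theta(\lambda)$ to $\hat\theta(\lambda)$. By (4) and (F2), this gives
$$
0=P_n\varphi(\theta(\lambda),\lambda)-\{J(\lambda)+o_p(1)\}\{\hat\theta(\lambda)-\theta(\lambda)\},
$$
and so
$$
\hat\theta(\lambda)=\theta(\lambda)+J(\lambda)^{-1}P_n\varphi(\theta(\lambda),\lambda)+o_p(n^{-1/2}). \tag{9}
$$

**Corollary 2.** *In the setting of Theorem 1, the following hold for either criterion.*

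*(i) If $\lambda_0<0$, then $\hat\theta(\tau(\hat\lambda))=\hat\theta(0)$ with probability tending to one. If $\lambda_0>1$, the same holds with $\hat\theta(1)$.*

*(ii) If $\lambda_0\in[0,1]$, then*
$$
\hat\theta(\tau(\hat\lambda))=\theta_0+u_n+D_0\{\tau(\lambda_0+t_n)-\lambda_0\}+o_p(n^{-1/2}).
$$
*Let $(N_2,N_3)$ be the Gaussian limit of $\sqrt n(u_n,t_n)$, and put $N_1=N_2+D_0N_3$. Then $\sqrt n\{\hat\theta(\tau(\hat\lambda))-\theta_0\}$ converges in law to*
$$
\begin{cases}
N_1 & \text{if }0<\lambda_0<1,\\
I(N_3\ge0)N_1+I(N_3<0)N_2 & \text{if }\lambda_0=0,\\
I(N_3\le0)N_1+I(N_3>0)N_2 & \text{if }\lambda_0=1.
\end{cases}
$$

*Proof.* Part (i) follows from the consistency of $\hat\lambda$. In (ii), $\tau(\hat\lambda)$ equals $\hat\lambda$ or $\lambda_0$ with probability tending to one. Using (8) in the first case and (9) in the second,
$$
\hat\theta(\tau(\hat\lambda))=\theta_0+u_n+D_0\{\tau(\hat\lambda)-\lambda_0\}+o_p(n^{-1/2}).
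$$
Since $\tau$ is Lipschitz, we may replace $\hat\lambda$ on the right by $\lambda_0+t_n$. The continuous mapping theorem gives the limits $N_2+D_0N_3$, $N_2+D_0\max(N_3,0)$ and $N_2+D_0\min(N_3,0)$, which are the three displayed. ∎

This covers all cases of Theorem 2 of DHH, for CV as well as TE.

Direct minimisation over $\Lambda=[0,1]$ also leads to the conclusion of (i) when $P\eta_2(\alpha(\lambda))$ has no zero in that interval. Indeed, (5) used only (A) and the first half of (B). It shows that, with probability tending to one, both criteria are strictly monotone in the same direction and so select the same endpoint.

### 2.2 Estimating the variance

The plug-in estimators involve second derivatives of $\varphi$ and $\psi$. For their consistency DHH impose bounds on a further order of derivatives. Continuity of the second derivatives is enough.

**Corollary 3.** *In the setting of Theorem 1, suppose that $\partial_\alpha\eta(z,\cdot)$ exists and is continuous near $\alpha_0$. Evaluate $\hat B=P_n\partial_\alpha\eta$ and $\hat K=P_n\eta\eta^T$ at $\hat\alpha(\hat\lambda)$. Then $\hat B^{-1}\hat K\hat B^{-T}$ is consistent for $V_\alpha$.*

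*Its upper left $p\times p$ block is the plug-in estimator $\hat V_1=\hat A\hat K\hat A^T$. Here $\hat A$ is obtained from $A$ by replacing $P$, $\alpha_0$ and $H_1$ with $P_n$, $\hat\alpha(\hat\lambda)$ and $\mathrm{TE}''(\hat\lambda)$.*

*Proof.* Near $\alpha_0$, the entries of $\partial_\alpha\eta$ and $\eta\eta^T$ are continuous and bounded by $m$ and $m^2$ respectively. So (F2) gives $\hat B\to\Psi'(\alpha_0)$ and $\hat K\to K$ in probability.

The elimination in the proof of Corollary 1 shows that $A$ is the first block row of $-\Psi'(\alpha_0)^{-1}$. It uses $P\xi(\alpha_0)=0$ but not $P\eta_2(\alpha_0)=0$. By (1), it therefore applies equally to $P_n$ at $\hat\alpha(\hat\lambda)$, with TE in the role of $R$. Thus $\hat A$ is the first block row of $-\hat B^{-1}$. ∎

In case (i) of Corollary 2, the estimator is the fit at a fixed endpoint. Under the conditions of (9), its limiting variance is the ordinary sandwich matrix. The empirical sandwich, called $\hat V_2$ by DHH, is consistent by (F2) applied to $\partial_\theta\varphi$ and $\varphi\varphi^T$. This completes the proof of all the assertions in their Theorem 5.

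### 2.3 When the parameter set is not compact

For the training error alone, Theorem 1 of DHH assumes uniqueness of the empirical solution in place of compactness. That variant also follows from Lemma 1. Here, and only here, we need the existence of a root, and we obtain it by a fixed point argument as in DHH and van der Vaart (2000, Th. 5.42).

**Theorem 2.** *Let* (C) *hold at a zero $\alpha_0$ of $\Psi$, with no condition on $J$, and let $\mathrm{TE}'(\hat\lambda)=o_p(n^{-1/2})$. If $\hat\alpha(\hat\lambda)$ is consistent for $\alpha_0$, then (3) holds. It is consistent if $P_n\eta$ has no zero different from $\hat\alpha(\hat\lambda)$.*

*Proof.* The proof of Lemma 1 did not involve $J$. By (1) and (2), $P_n\eta(\hat\alpha(\hat\lambda))=o_p(n^{-1/2})$. Under consistency, Lemma 1 gives (7) with $x_0=\hat\alpha(\hat\lambda)$ and $\rho_n=n^{-1/2}+\|x_0-\alpha_0\|$, and (3) follows as before.

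For the last claim, apply Lemma 1 with $\rho_n=n^{-1/4}$. The continuous map
$$
h\mapsto h-\Psi'(\alpha_0)^{-1}P_n\eta(\alpha_0+h)
$$
is then uniformly $o_p(n^{-1/4})$ on the ball $\|h\|\le n^{-1/4}$. With probability tending to one it maps this ball into itself, and so has a fixed point $h$ by Brouwer's theorem. The point $\alpha_0+h$ is a zero of $P_n\eta$, and hence equals $\hat\alpha(\hat\lambda)$. ∎

## 3 The gap between the two criteria

Identity (1) and fact (F2) also give Theorem 6 of DHH, with no remainder terms to estimate. We fix $\lambda$ and omit it from the notation. Conditions (A)–(C) are not assumed here.

**Theorem 3.** *Suppose that $\hat\theta$ and all $\hat\theta_{(-i)}$ lie in a compact set on which $\varphi$ is dominated and $P\varphi$ has the single zero $\theta_0$. Suppose also that $J=-\partial_\theta P\varphi(\theta_0)$ is non-singular, and that $\partial_\theta\varphi$, $\|\varphi\|^2$ and $\|\nabla\psi\|^2$ are dominated near $\theta_0$. Then*
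$$
\mathrm{CV}=\mathrm{TE}-n^{-1}\operatorname{Tr}(J^{-1}C)+o_p(1/n),\qquad C=\mathrm E\,\varphi(Z,\theta_0)\nabla\psi(Z,\theta_0)^T .
$$

*Proof.* The argument for (4), with $\varphi$ in place of $\xi$, shows that all the fits converge to $\theta_0$, uniformly in $i$. Let $-J_i$ be the average of $P_n\partial_\theta\varphi$ over the segment from $\hat\theta$ to $\hat\theta_{(-i)}$. Then $\max_i\|J_i-J\|=o_p(1)$ by (F2), and the $\varphi$-rows of (1) give
$$
\hat\theta_{(-i)}-\hat\theta=-n^{-1}J_i^{-1}\varphi(Z_i,\hat\theta_{(-i)}).
$$
By the mean value theorem for the scalar function $\psi(Z_i,\cdot)$, there are points $\theta_i^*$ on these segments such that
$$
n(\mathrm{CV}-\mathrm{TE})=-\frac1n\sum_{i=1}^n\nabla\psi(Z_i,\theta_i^*)^TJ_i^{-1}\varphi(Z_i,\hat\theta_{(-i)}).
$$
Apply (F2) with $x_i=(\theta_i^*,J_i^{-1},\hat\theta_{(-i)})$ and $x=(\theta_0,J^{-1},\theta_0)$. The summand is dominated near $x$ by the Cauchy–Schwarz inequality. The right side therefore converges in probability to
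$$
-\mathrm E\,\nabla\psi(Z,\theta_0)^TJ^{-1}\varphi(Z,\theta_0)=-\operatorname{Tr}(J^{-1}C).\qquad∎
$$

## 4 Concluding remarks

The proof of Theorem 1 is short because it asks for no more precision than the conclusion needs. DHH pass through the estimate $\mathrm{CV}'-\mathrm{TE}'=O_p(1/n)$, uniformly in $\lambda$, which we neither prove nor use. An error $o_p(n^{-1/2})$ at the selected value is enough, and (6) supplies it.

The hypotheses are weaker for the same reason. Away from $\alpha_0$ we use only continuity, first moments and uniqueness of the population roots. The fourth moment, the global bound on inverse Jacobians and the global bounds on second derivatives are not needed. As in DHH, non-smooth penalties and flat limiting risks remain outside the scope of the theorem.

## References

Commenges, D., Proust-Lima, C., Samieri, C. and Liquet, B. (2012). A universal approximate cross-validation criterion and its asymptotic distribution. arXiv:1206.1753.

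Dæhlen, I., Hjort, N. L. and Hobæk Haff, I. (2026). The asymptotic effect of tuning parameters. arXiv:2603.27679.

Giordano, R., Stephenson, W., Liu, R., Jordan, M. I. and Broderick, T. (2019). A Swiss army infinitesimal jackknife. *Proceedings of AISTATS 2019*. arXiv:1806.00550.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability* 1, 221–233.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics* 40, 633–643.

Owen, A. (1990). Empirical likelihood ratio confidence regions. *Annals of Statistics* 18, 90–120.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* 57, 1027–1057.

Reeds, J. A. (1978). Jackknifing maximum likelihood estimates. *Annals of Statistics* 6, 727–739.

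Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *Journal of the Royal Statistical Society, Series B* 39, 44–47.

van der Vaart, A. W. (2000). *Asymptotic Statistics*. Cambridge University Press.

Wilson, A., Kasy, M. and Mackey, L. (2020). Approximate cross-validation: guarantees for model assessment and selection. *Proceedings of AISTATS 2020*. arXiv:2003.00617.
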